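# The exact sparsity limit of basis pursuit for sign-consistent matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of sparse vectors by basis pursuit (BP) is considered for $m\times n$ matrices whose maximal minors share one sign. Such matrices occur in optimal control, low-pass sampling and geometric modeling. Marmary and Grussler used this structure to locate columns that BP cannot recover. Here it is shown that the structure itself causes failure: the largest sparsity that any such matrix can guarantee is exactly $\lfloor (n-1)/(n-m+1)\rfloor$. This is the value that McMullen and Shephard conjectured for arbitrary matrices, where it is known to be false. For controllability matrices with non-negative poles, the guaranteed sparsity is determined from the poles and the horizon, up to absolute constants. Finally, for $n\gg m$ and a random signed vector with $x\sqrt m$ non-zero entries, the best achievable recovery probability is shown to converge to $e^{-x^2/4}$.

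## 1 Introduction

Compressed sensing [2] and hands-off control [3] both seek a solution of a linear system with few non-zero entries. Given $V\in\mathbb R^{m\times n}$, $m<n$, and $y\in\mathbb R^m$, the task is
$$\min_u\ \|u\|_{\ell_0}\quad\text{subject to}\quad Vu=y,\tag{$\ell_0$}$$
and its usual convex substitute is basis pursuit,
$$\min_u\ \|u\|_{\ell_1}\quad\text{subject to}\quad Vu=y.\tag{BP}$$
For example, steering $x(t+1)=Ax(t)+bu(t)$ to the origin in $N$ steps leads to
$$V=\mathcal C^N(A,b):=\begin{bmatrix}b&Ab&\cdots&A^{N-1}b\end{bmatrix},\qquad y=-A^Nx(0),\tag{1}$$
with the inputs listed in reverse order.

Marmary and Grussler [1] showed that (BP) misses every column whose coordinates in the basis of the first $m$ columns have $\ell_1$-norm below one. To find these columns efficiently, they assume that $V$ is *sign consistent*, i.e., no two of its $m$-minors have opposite signs. Their test can be passed by rescaling the columns, and their examples suggest that slow poles help. This raises a different question: *how well can (BP) perform on the best sign-consistent matrix?*

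We answer it exactly. A sign-consistent matrix of rank $m$ that recovers all $s$-sparse vectors exists if and only if
$$s\,(n-m+1)\le n-1.\tag{2}$$
Thus, recovering all $2$-sparse vectors requires $n\le 2m-3$, and recovering all $10$-sparse vectors requires $m>0.9n$. Unrestricted matrices can recover all $2$-sparse vectors with $n=2^{m-2}+1$ [4], and they reach sparsity of order $m/\log(en/m)$ [5].

Uniform $s$-sparse recovery is equivalent to $s$-neighborliness of the centrally symmetric polytope generated by the columns [6]. In that language, (2) is the bound that McMullen and Shephard [7] proved for $n-m\le2$ and conjectured for all matrices. Halsey and Schneider disproved the conjecture (see [8, 9]). Our result shows that it is true, and sharp for all $m$ and $n$, on the totally non-negative Grassmannian.

We then examine two possible remedies. Pole placement on the non-negative axis reaches only the order $\sqrt{m/(N-m)}$, roughly the square root of what (2) allows. Asking for most vectors instead of all raises the limit to order $\sqrt m$ when $n\gg m$, and no further.

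It is known that $\ell_1$-minimization cannot resolve close spikes of opposite sign for Fourier measurements and for other families that obey Markov–Bernstein inequalities [10, 11, 12]. Our bounds assume no such inequality. In the other direction, de Castro and Gamboa [13] use generalized Chebyshev polynomials to certify *success* for particular signed supports. Our main tool is a discrete form of the canonical points of $L^1$-approximation, which go back to Markov and Krein and, for general spaces, to Hobby and Rice [14] (see [15] for a matrix version). Closest in method is the work of Benyamini, Kroó and Pinkus [16] on small sets that carry half of the $L^1$-norm of a function. To our knowledge, the three limits above are new.

Section 2 collects the background. Section 3 states the results, Section 4 applies them to fuel-optimal control, and Section 5 concludes. All proofs are given in the appendix.

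## 2 Preliminaries

### 2.1 Notations

We write $(k:l)=\{k,\dots,l\}$ and $d:=n-m\ge1$. The columns of $V$ are $v_1,\dots,v_n$, the canonical unit vectors are $e_i$, and $D:=\operatorname{diag}(-1,1,-1,\dots)$. For $h\in\mathbb R^n$, the vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere. The step function $\tilde h$ on $(0,n]$ equals $h_i$ on the *cell* $(i-1,i]$. A vector is *$s$-sparse* if it has at most $s$ non-zero entries.

### 2.2 Recovery Conditions

We call $u^*$ *recovered* if it is the unique solution of (BP) with $y=Vu^*$. The largest $s$ for which all $s$-sparse vectors are recovered is denoted by $s^*(V)$. The following is standard [2, Chapter 4].

**Proposition 1.** *For $u^*$ with support $S$, the following are equivalent:*

1. *$u^*$ is recovered.*
2. *$|\sum_{i\in S}\operatorname{sign}(u_i^*)h_i|<\|h_{S^c}\|_{\ell_1}$ for all non-zero $h\in\ker V$.*
3. *The columns indexed by $S$ are independent, and some $q\in\operatorname{Im}(V^{\mathsf T})$ satisfies $q_i=\operatorname{sign}(u_i^*)$ on $S$ and $|q_i|<1$ elsewhere.*

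*In particular, $s^*(V)\ge s$ if and only if $\|h_S\|_{\ell_1}<\frac12\|h\|_{\ell_1}$ for all non-zero $h\in\ker V$ and all $|S|\le s$.*

By item 2, recovery depends only on $\operatorname{sign}(u^*)$. It persists when entries of $u^*$ are set to zero or columns outside $S$ are deleted. If $\operatorname{rank}V=m$, it also persists under small perturbations of $V$.

### 2.3 Sign Consistency and Canonical Points

As in [1], we write $V\in\mathrm{SC}_m$ if the $m$-minors of $V$ are all non-negative or all non-positive, and $V\in\mathrm{SSC}_m$ if they are moreover non-zero. Let $\mathcal S_{m,n}$ be the set of $m\times n$ matrices of rank $m$ in $\mathrm{SC}_m$. We need four classical facts (see [17, 18]).

**Lemma 1.** *Let $V\in\mathbb R^{m\times n}$ have rank $m$.*

1. *If $V\in\mathrm{SC}_m$, then $V$ is a limit of matrices in $\mathrm{SSC}_m$.*
2. *If $V\in\mathrm{SSC}_m$, then any $m+1$ indices support a kernel vector, unique up to scaling, whose entries on these indices are non-zero and alternate in sign.*
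3. *$V\in\mathrm{SC}_m$ if and only if $D\ker V$ is the image of an $n\times d$ matrix in $\mathrm{SC}_d$.*
4. *If $V\in\mathrm{SSC}_m$, then $[v_2\ \cdots\ v_n\ \ (-1)^{m-1}v_1]\in\mathrm{SSC}_m$.*

The next lemma is a discrete form of Chebyshev's alternation theorem. We include a proof because it also gives an algorithm.

**Lemma 2.** *For $V\in\mathrm{SSC}_m$, there exist $T\in\operatorname{Im}(V^{\mathsf T})$ and indices $t_1<\dots<t_m$ with $\|T\|_{\ell_\infty}=1$ and $T_{t_k}=(-1)^k$.*

We call $T$ a *Chebyshev vector*. The remaining indices $c_1<\dots<c_d$ are called *free*, and we set $c_0:=0$, $c_{d+1}:=n+1$. The *canonical points* are
$$\xi_0:=0,\qquad \xi_j:=c_j-\frac{1+(-1)^{j+c_j}T_{c_j}}2\quad(j\in(1:d)),\qquad\xi_{d+1}:=n.\tag{3}$$
Since $\xi_j\in[c_j-1,c_j]$, they divide $[0,n]$ into $d+1$ intervals.

## 3 Main results

We first show that every canonical interval produces a failure of (BP), and deduce the exact limit (2). We then treat controllability matrices and, finally, random sparse vectors.

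### 3.1 General Sparsity Limit

**Theorem 1.** *Let $V\in\mathrm{SSC}_m$, fix a Chebyshev vector, and let $j\in(0:d)$. There is a non-zero $h\in\ker V$ with $(-1)^{i+j}h_i\ge0$ on $J:=(c_j:c_{j+1})\cap(1:n)$ and*
$$\int_{\xi_j}^{\xi_{j+1}}|\tilde h(x)|\,dx=\tfrac12\|h\|_{\ell_1}.\tag{4}$$
*Moreover, there is a set $S\subset J$ of at most $\lceil\xi_{j+1}-\xi_j\rceil$ consecutive indices such that no vector with non-zero alternating entries on $S$ is recovered. In particular, $s^*(V)<\xi_{j+1}-\xi_j$.*

The shortest canonical interval has length at most $n/(d+1)$. The resulting bound cannot be improved for any matrix size.

**Theorem 2.** *For all $1\le m<n$,*
$$\max_{V\in\mathcal S_{m,n}}s^*(V)=\left\lfloor\frac{n-1}{n-m+1}\right\rfloor,$$
*and the maximum is attained in $\mathrm{SSC}_m$.*

**Remark 1.** The class $\mathcal S_{m,n}$ is invariant under invertible row operations and positive column scalings. Hence, neither preconditioning nor a fixed choice of weights in the $\ell_1$-norm overcomes Theorem 2. For rational $V\in\mathrm{SSC}_m$, the proofs produce an unrecovered $\lceil n/(d+1)\rceil$-sparse vector in polynomial time, from one linear program and one linear system.

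**Example 1.** For odd $m$, sampling the trigonometric polynomials of degree at most $(m-1)/2$ at $n$ equispaced points gives a matrix in $\mathrm{SSC}_m$. It recovers all $s$-sparse vectors with $s<n/(2d)$ [19]. Up to rounding, no sign-consistent design improves on this by more than a factor of two.

The obstruction goes beyond ties between minimizers, and it also limits other reconstruction methods.

**Corollary 1.** *Let $V\in\mathcal S_{m,n}$.*

1. *If $s>n/(d+1)$, then some $s$-sparse $u^*$ is not a solution of (BP) with $y=Vu^*$.*
2. *Every map $\Psi:\mathbb R^m\to\mathbb R^n$ satisfies*
$$\sup_{\|u\|_{\ell_1}\le1}\|u-\Psi(Vu)\|_{\ell_2}\ge\frac12\sqrt{\frac{n-m+1}n}.$$

For the best unrestricted matrices, the error in item 2 is $O(\sqrt{\log(en/m)/m})$ [2, Chapter 10].

### 3.2 Sparsity Limit for System Matrices

If $(A,b)$ is controllable and (1) is sign consistent for every horizon, then the poles are real and non-negative [1]. For such systems, a single parameter governs $s^*$.

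**Theorem 3.** *Let $(A,b)$ be controllable, with eigenvalues $\lambda_1,\dots,\lambda_m\ge0$ counted with multiplicity. For $N>m$, set*
$$\kappa:=\Bigg(\frac1{N-m}\sum_{j=1}^m\frac{\lambda_j}{(1+\lambda_j)^2}\Bigg)^{1/2}.$$
*Then $\mathcal C^N(A,b)\in\mathcal S_{m,N}$ and*
$$\lfloor 2\kappa/5\rfloor\le s^*\big(\mathcal C^N(A,b)\big)\le25\max\{\kappa,3\}.$$

Each summand is at most $1/4$, with equality at $\lambda_j=1$. Even for $N=m+1$, where Theorem 2 allows $\lfloor m/2\rfloor$, the best non-negative poles therefore give only order $\sqrt m$. Each summand is at least $2/9$ on $[1/2,2]$, so clustering such poles near one barely changes $\kappa$. The constants $2/5$ and $25$ are not claimed to be optimal.

### 3.3 Typical Vectors & Compressed Sensing

Theorem 1 also yields many unrecovered vectors. Call the $m-1$ sets $(t_k+1:t_{k+1}-1)$ the *gaps* of a Chebyshev vector.

**Corollary 2.** *Let $V\in\mathrm{SSC}_m$. A recovered vector vanishes outside $(t_1:t_m)$ and has no two entries of opposite sign in the same gap.*

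Let $P_s(V)$ be the probability of recovery when the support is a uniformly random set of size $s$ and the signs are independent and uniform. Set
$$P_s(m,n):=\max_{V\in\mathcal S_{m,n}}P_s(V).$$

**Theorem 4.**

1. *For $n\ge2m$ and $2\le s\le m$,*
$$P_s(m,n)\le\exp\left(-\frac{s(s-1)}{4m}\Big(1-\frac mn\Big)\Big(1-\frac{2m}n\Big)\Big(1-\frac{2s}{3m}\Big)\right).$$
2. *If $m\to\infty$, $n/m\to\infty$ and $s/\sqrt m\to x\in(0,\infty)$, then $P_s(m,n)\to e^{-x^2/4}$.*
3. *For every fixed $m\ge4$,*
$$\lim_{n\to\infty}P_2(m,n)=1-\frac1{2(m-2)}.$$

The signs are essential here. Suitable sign-consistent matrices recover all *non-negative* vectors with $s\le(m-1)/2$, for any $n$ [13].

**Remark 2.** Item 3 gives the largest asymptotic edge density of centrally symmetric polytopes generated by sign-consistent matrices. For even $m$, Barvinok and Novik [20] obtained density at least $1-1/(m-1)$ from equispaced points on the symmetric moment curve. Our lower bound uses clustered points on the same curve, as in [9, Corollary 4.3] for $m=4$. The upper bound shows that no other sign-consistent configuration does better.

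## 4 Example – Fuel Optimal Control

Consider (1) with $A=\operatorname{diag}(0.98,0.97,0.96,0.95,0.94)$ and $b=(1,\dots,1)^{\mathsf T}$. This is the favorable instance in [1], where the column test detects no failure up to $N=500$.

Since $V\in\mathrm{SSC}_5$, every $2$-sparse input is the unique solution of its problem $(\ell_0)$. Nevertheless, by Corollary 1, for each $N\ge9$ one of these inputs does not solve (BP). For $N=500$, the count (9) in the appendix, with gap sizes $124,124,124,123$, shows that more than $12\%$ of all signed two-impulse patterns are not recovered. Both conclusions hold for any five distinct positive poles.

The mechanism can be followed by hand for a controllable system with five poles at one and $N=9$. The row space consists of the polynomials of degree at most four, and
$$T=\big(-1,\ 1,\ \tfrac{11}{21},\ -\tfrac{11}{21},\ -1,\ -\tfrac{11}{21},\ \tfrac{11}{21},\ 1,\ -1\big)^{\mathsf T}.$$
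The free indices are $3,4,6,7$, and $(\xi_1,\dots,\xi_4)=(47,79,110,142)/21$. For the middle interval, Theorem 1 gives
$$h=(0,\,-5,\,0,\,63,\,-140,\,105,\,0,\,-35,\,12)^{\mathsf T}.$$
In agreement with (4),
$$\tfrac5{21}\cdot63+140+\tfrac5{21}\cdot105=180=\tfrac12\|h\|_{\ell_1}.$$
The two-impulse input $u^*=140e_5-105e_6$ has cost $245$. The four-impulse input $u^*+h$ performs the same transfer at cost $115$.

## 5 Conclusion

Sign consistency alone limits uniform recovery by basis pursuit to the McMullen–Shephard value, and typical recovery to order $\sqrt m$ when $n\gg m$. Both limits are sharp, and both follow from the alternation of Chebyshev vectors. For controllability matrices with non-negative poles, the guaranteed sparsity is governed by $\kappa$. The optimal constants in Theorem 3, and the exact counterpart of item 2 of Theorem 4 for bounded $n/m$, remain open.

## A Appendix

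### A.1 Proof to Lemma 2

Let $y=\sum_{k=0}^{m-1}(-\varepsilon)^kv_{n-k}$. For a set $I$ of $m-1$ indices, let $k\le m-1$ be minimal with $n-k\notin I$. Moving $v_{n-k}$ past $k$ columns gives
$$\det[V_{(:,I)}\ \ y]=\varepsilon^k\det V_{(:,I\cup\{n-k\})}+O(\varepsilon^{k+1}).$$
Hence $[V\ y]\in\mathrm{SSC}_m$ for small $\varepsilon>0$. If $V$ is integral with $m$-minors bounded in modulus by $M$, then $\varepsilon=1/(2M+1)$ suffices.

The linear program (BP) has an $m$-sparse solution $u$. Since $(u,-1)\in\ker[V\ y]$, Lemma 1 shows that $u$ has exactly $m$ non-zero entries and that they alternate. By linear programming duality, some $V^{\mathsf T}\beta$ of $\ell_\infty$-norm one equals $\operatorname{sign}(u)$ on the support of $u$. Take $T=\pm V^{\mathsf T}\beta$. ∎

### A.2 Proof to Theorem 1 and Corollary 2

The set $K:=\{t_1,\dots,t_m\}\cup J$ has $m+1$ or $m+2$ elements. Let $h$ be the alternating kernel vector on its last $m+1$ elements. Its signs alternate along $K$, with the first entry possibly zero. As $J$ is consecutive, we may normalize so that $h_i=(-1)^{i+j}|h_i|$ on $J$.

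Let $\theta_i$ be the length of $(i-1,i]\cap[\xi_j,\xi_{j+1}]$. We claim that
$$T_ih_i=(2\theta_i-1)|h_i|\qquad(i\in K).\tag{5}$$

- If $i=t_k\in J$, then $t_k=k+j$. Thus $T_ih_i=|h_i|$, while $\theta_i=1$.
- If $i=c_j$, then $\theta_i=c_j-\xi_j$. If $i=c_{j+1}$, then $\theta_i=1-(c_{j+1}-\xi_{j+1})$. In both cases (5) follows from (3).
- The last $t_k$ before $c_j$ has $k=c_j-j$. It is adjacent to $c_j$ in $K$, so $h_{t_k}=-(-1)^k|h_{t_k}|$. The same holds for the first $t_k$ after $c_{j+1}$, which has $k=c_{j+1}-j$. By alternation, $T_ih_i=-|h_i|$ on all of $K\setminus J$, where $\theta_i=0$.

Since $T^{\mathsf T}h=0$, summing (5) proves (4).

For $\tau\in[0,1)$, let $S_\tau:=\{i\in\mathbb Z:\xi_j<i-\tau\le\xi_{j+1}\}$. This is a set of at most $\lceil\xi_{j+1}-\xi_j\rceil$ consecutive indices in $J$. By (4), the average of $\|h_{S_\tau}\|_{\ell_1}$ over $\tau$ is $\frac12\|h\|_{\ell_1}$. Hence some $S=S_\tau$ satisfies
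$$\Big|\sum_{i\in S}(-1)^ih_i\Big|=\|h_S\|_{\ell_1}\ge\|h_{S^c}\|_{\ell_1}.$$
By Proposition 1, the alternating vectors with support $S$ are not recovered, and neither is any vector that extends one of them. This proves Theorem 1.

For Corollary 2, let $i<t_1$ or $i>t_m$, and keep only the columns $t_1,\dots,t_m,i$. The restriction of $T$ is still a Chebyshev vector, and $\{i\}$ is one of its sets $J$. Thus $\pm e_i$ is not recovered. If $i,i'$ lie in one gap, keep the columns $t_1,\dots,t_m,i,i'$ instead. Then $\{i,i'\}$ is one of the sets $J$, so $\pm(e_i-e_{i'})$ is not recovered. Both failures persist when columns or further non-zero entries are added. ∎

### A.3 Proof to Theorem 2

*Upper bound.* A small perturbation does not decrease $s^*(V)$, so by Lemma 1 we may assume $V\in\mathrm{SSC}_m$. Theorem 1 gives $s^*(V)<n/(d+1)$, i.e., $s^*(V)(d+1)\le n-1$.

*Lower bound.* Let $s=\lfloor(n-1)/(d+1)\rfloor$ and $r=n-s(d+1)\ge1$. We may assume $s\ge1$. With $\delta=1/(4sd^3)$, define
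$$Q=\begin{bmatrix}1&1-\delta&\cdots&1-\delta j^2&\cdots&1-\delta d^2&0\\0&1&\cdots&j&\cdots&d&d^2\end{bmatrix}\in\mathbb R^{2\times(d+2)}.$$
Its $2$-minors are $(j-i)(1+\delta ij)$ for $i<j$, and $d^2(1-\delta j^2)$. Hence $Q\in\mathrm{SSC}_2$.

Let $(a_0,\dots,a_d,a_*)\in\ker Q$ be non-zero. The second row gives $|a_*|\le\max_j|a_j|$. For $k\in(0:d)$, adding $2\delta k$ times the second row to the first gives
$$\sum_{j=0}^d\big(1+\delta k^2-\delta(j-k)^2\big)a_j+2\delta kd^2a_*=0.$$
The coefficients of the $a_j$ are positive, and that of $a_k$ is strictly the largest and at least one. The coefficient of $a_*$ lies in $[0,1/(2s)]$. Therefore,
$$|a_k|<\sum_{j\ne k}|a_j|+|a_*|/s.\tag{6}$$

By Lemma 1, $D\ker Q$ is the image of a $(d+2)\times d$ matrix in $\mathrm{SC}_d$. Replace each of its first $d+1$ rows by $s$ consecutive copies, and its last row by $r$ copies. The result is an $n\times d$ matrix of rank $d$ in $\mathrm{SC}_d$. Again by Lemma 1, its image is $D\ker V$ for some $V\in\mathcal S_{m,n}$.

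Up to signs, a non-zero $h\in\ker V$ consists of $s$ copies of each $a_j$ and $r$ copies of $a_*$. For $|S|\le s$, (6) yields
$$2\|h_S\|_{\ell_1}\le2s\max_k|a_k|<s\sum_{j=0}^d|a_j|+|a_*|\le\|h\|_{\ell_1}.$$
Thus $s^*(V)\ge s$, and the same holds for nearby matrices in $\mathrm{SSC}_m$. ∎

### A.4 Proof to Corollary 1

Approximate $V$ by matrices in $\mathrm{SSC}_m$, apply (4) to their shortest canonical intervals, and pass to a convergent subsequence. This gives $h\in\ker V$ and $\theta\in[0,1]^n$ with
$$\|h\|_{\ell_1}=1,\qquad\sum_i\theta_i\le\frac n{d+1},\qquad\sum_i\theta_i|h_i|=\frac12.$$

If $s>n/(d+1)$, we can increase some $\theta_i<1$ with $h_i\neq0$ while keeping $\sum_i\theta_i\le s$. Hence the set $S$ of the $s$ largest moduli satisfies $\|h_S\|_{\ell_1}>1/2$. Then $-h_{S^c}$ has the same image as $u^*=h_S$ and a smaller norm.

By Cauchy–Schwarz, $1/2\le\sqrt{n/(d+1)}\,\|h\|_{\ell_2}$. Both $h$ and $-h$ have image zero, and one of them has distance at least $\|h\|_{\ell_2}$ from $\Psi(0)$. ∎

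### A.5 Proof to Theorem 3

Let $V=\mathcal C^N(A,b)$, $d=N-m$, and
$$\sigma_j^2=\frac{\lambda_j}{(1+\lambda_j)^2},\qquad\sigma^2=\sum_j\sigma_j^2=d\kappa^2,\qquad\mu(z)=\prod_j\frac{z+\lambda_j}{1+\lambda_j}.$$
By controllability, $h\in\ker V$ if and only if the characteristic polynomial of $A$ divides $\sum_kh_{k+1}z^k$. Equivalently,
$$f(z):=\sum_k(-1)^kh_{k+1}z^k=\mu(z)g(z),\qquad\deg g<d.$$
The map $g\mapsto\mu g$ is a product of non-negative bidiagonal matrices, so all its minors are non-negative. Lemma 1 gives $V\in\mathcal S_{m,N}$.

The polynomial $\mu$ is the generating function of a sum of independent Bernoulli variables, with mean $\nu:=\mu'(1)$ and variance $\sigma^2$. Moreover,
$$|\mu(e^{\mathrm it})|^2=\Pi(\sin^2(t/2)),\qquad\Pi(x):=\prod_j(1-4\sigma_j^2x).\tag{7}$$
Throughout, we normalize $\|h\|_{\ell_1}=1$, so that $|f|\le1$ on the unit circle.

*Lower bound.* We may assume $\kappa\ge5/2$. As $g$ is real, $|g(e^{\mathrm it})|^2=G(x)$ for a polynomial $G$ of degree less than $d$ in $x=\sin^2(t/2)$. With $x_0=1/(4\kappa^2)$, we have $0\le G\le1/\Pi(x_0)$ on $[0,x_0]$. For $x_0\le x\le1$, Chebyshev's bound on the growth of a polynomial outside an interval, and (7), give
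$$G(x)\le\frac{(4x/x_0)^{d-1}}{\Pi(x_0)},\qquad\frac{\Pi(x)}{\Pi(x_0)}\le e^{-4\sigma^2(x-x_0)}.$$
Put $w=2\kappa|\sin(t/2)|$, so that $x=x_0w^2$. Since $4e^{-3/2}<1$, for $w\ge2$ we obtain
$$|f(e^{\mathrm it})|\le(2w)^{d-1}e^{-d(w^2-1)/2}\le e^{-(w^2-1)/2}.$$
As $w\ge2\kappa|t|/\pi$ on $[-\pi,\pi]$,
$$\|h\|_{\ell_\infty}\le\frac1{2\pi}\int_{-\pi}^\pi|f(e^{\mathrm it})|\,dt\le\frac1{2\kappa}\Big(2+\int_2^\infty e^{-(w^2-1)/2}dw\Big)<\frac5{4\kappa}.$$
Proposition 1 now gives $s^*(V)\ge\lfloor2\kappa/5\rfloor$.

*Upper bound for $\kappa\ge2$.* We confine all kernel vectors to a common window, which must then contain $\xi_1,\dots,\xi_d$.

Let $\eta=1/\kappa\le1/2$. For $|t|\le\eta$, (7) and the inequality $1-a\ge e^{-2a}$ on $[0,1/2]$ give $|\mu(e^{\mathrm it})|\ge e^{-d}$. Hence $|g(e^{\mathrm it})|\le e^d$ on this arc. The points $z_k=e^{\mathrm i\eta(2k-d+1)/d}$, $k\in(0:d-1)$, lie on the arc and satisfy $|z_k-z_l|\ge\eta|k-l|/d$. Lagrange interpolation at these points yields
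$$|g(z)|\le e^d(1+\kappa|z-1|)^{d-1}\frac{(2d)^{d-1}}{(d-1)!}\le e^d\big(2e(1+\kappa|z-1|)\big)^{d-1}.\tag{8}$$

Next, $\psi(\rho):=\log\mu(e^\rho)$ satisfies $\psi(0)=0$, $\psi'(0)=\nu$ and
$$\psi''(\rho)=\sum_j\frac{\lambda_je^\rho}{(\lambda_j+e^\rho)^2}\in[\sigma^2/2,\,2\sigma^2]\qquad(|\rho|\le1/2),$$
because each non-zero summand has logarithmic derivative in $[-1,1]$. Let $z=e^{\rho+\mathrm it}$ with $\rho=\pm\eta$ and $|t|\le\pi$, and now put $w=\kappa|t|$. Applying (7) to the poles $\lambda_je^{-\rho}$ gives
$$|\mu(z)|\le\exp\big(\psi(\rho)-2\psi''(\rho)\sin^2(t/2)\big)\le\exp\big(\nu\rho+d-dw^2/\pi^2\big).$$
Furthermore, $1+\kappa|z-1|\le3+w$, and $(3+w)e^{-w^2/\pi^2}\le3e^{\pi^2/36}<4$. Together with (8) and $8e<e^4$, this gives
$$|f(z)|\le e^{\nu\rho+6d-4}\,e^{-w^2/\pi^2}.$$
Cauchy's formula on the two circles $|z|=e^{\pm\eta}$ then implies
$$|h_{k+1}|\le\eta\,e^{6d-4-\eta|k-\nu|}.$$

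Let $W$ consist of the indices $k+1$ with $|k-\nu|<6d\kappa$. Then $|W|\le12d\kappa+1\le12.5\,d\kappa$. On each side of $W$, the mass of $h$ is at most $\eta e^{-4}/(1-e^{-\eta})<1/4$.

If $d=1$, then $\|h_W\|_{\ell_1}>1/2$ already gives $s^*(V)<12.5\,\kappa$. If $d\ge2$, perturb $V$ into $\mathrm{SSC}_m$ without decreasing $s^*$, and so that both side masses remain below $1/4$ for all normalized kernel vectors. By (4) with $j=0$ and $j=d$, the points $\xi_1$ and $\xi_d$ lie in the cells of $W$. Applying Theorem 1 to the shortest interval between them gives
$$s^*(V)<\frac{|W|}{d-1}\le25\kappa.$$

*Upper bound for $\kappa<2$.* If $\sigma^2\ge4$, shorten the horizon to $m+\lfloor\sigma^2/4\rfloor$. This does not decrease $s^*$, and the new parameter $\kappa$ lies in $[2,\sqrt8]$. Hence $s^*(V)\le75$.

If $\sigma^2<4$, take $g=1$. By the Bienaymé–Chebyshev inequality, the at most six coefficients of $\mu$ with $|k-\nu|<3$ carry more than half of its mass. Hence $s^*(V)\le5$. ∎

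### A.6 Proof to Theorem 4

We begin with the construction used for both lower bounds. For even $m$, the required certificates also follow from [20, Theorem 1.1].

**Lemma 3.** *Let $n>m\ge4$, and split $(1:n)$ into $m-2$ non-empty consecutive clusters. There is a $V\in\mathrm{SSC}_m$ that recovers every $2$-sparse vector, except possibly those with opposite signs in one cluster.*

*Proof.* Let $\mathcal F$ be spanned by $\cos kt$ and $\sin kt$ for the non-negative frequencies $k=\frac{m-1}2,\frac{m-3}2,\dots$. This space has dimension $m$ and is translation invariant. Its elements satisfy $q(t+2\pi)=(-1)^{m-1}q(t)$.

A non-zero $q\in\mathcal F$ has at most $m-1$ zeros in $[0,2\pi)$, since $e^{\mathrm i(m-1)t/2}q(t)$ is a polynomial of degree less than $m$ in $e^{\mathrm it}$. By continuity of the determinant, sampling a basis at increasing nodes in $[0,2\pi)$ therefore gives a matrix in $\mathrm{SSC}_m$.

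Let $k\ge3/2$ be one of the frequencies, and let $\frac\pi{2k}<a<a':=\frac\pi{2k-2}$. Put
$$\alpha=(k-1)\cos((k-1)a)>0,\qquad\beta=-k\cos(ka)>0,$$
$$\Phi(t)=\alpha e^{\mathrm ikt}+\beta e^{\mathrm i(k-1)t},\qquad q=\Im\Phi\in\mathcal F.$$
We claim that $|q|$ attains its maximum only at $\pm a$ modulo $2\pi$. Since $|q|$ is even and $2\pi$-periodic, it suffices to consider $[0,\pi]$.

The ratio $\cos(kt)/\cos((k-1)t)$ is strictly decreasing on $(0,a')$. Indeed, it equals $2\cos t-1$ for $k=3/2$. For $k\ge2$, it equals $\cos t-\sin t\tan((k-1)t)$, and $a'\le\pi/2$. As $q'(a)=0$, the point $a$ is the unique maximizer of $q$ on $[0,a']$.

Since $\Re\Phi(a')\le0$, the function $\Re\Phi$ has a first positive zero $t^*\le a'$. For $0<t<t^*$, the number $\Phi(t)$ has positive real part and an argument in $((k-1)t,kt)\subset(0,3\pi/2)$. Thus $q\ge0$ on $[0,t^*]$. Finally, $|\Phi|$ is strictly decreasing on $[0,\pi]$, so
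$$|q(t)|<|\Phi(t^*)|=q(t^*)\le q(a)\qquad(t^*<t\le\pi).$$
This proves the claim. Apart from finitely many rational multiples of $\pi$, the admissible values of $a$ cover $(\frac\pi{m-1},\frac\pi2)$ for odd $m$, and $(\frac\pi{m-1},\pi)$ for even $m$.

Place the nodes of cluster $j\in(0:m-3)$ in $[\frac{2\pi j}{m-2},\frac{2\pi j}{m-2}+\varepsilon]$, where $0<\varepsilon<\frac{2\pi}{m-2}-\frac{2\pi}{m-1}$. Choose them so that all differences are irrational multiples of $\pi$. For two nodes $t<t'$, let $\Delta=t'-t$. Then $2\pi-\Delta>\frac{2\pi}{m-1}$, and also $\Delta>\frac{2\pi}{m-1}$ if the clusters differ.

The certificates for Proposition 1 are as follows.

- For opposite signs in different clusters, translate and scale the odd function $q$ with $a=\frac12\min\{\Delta,2\pi-\Delta\}$.
- For equal signs and even $m$, do the same at the points $t'$ and $t+2\pi$, with $a=\pi-\Delta/2$.
- For equal signs and odd $m\ge5$, use $\pm\big[1-\frac14(1-\cos(\cdot-t))(1-\cos(\cdot-t'))\big]$.

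Recovery of $1$-sparse vectors follows by setting one entry to zero. ∎

In the upper bounds below, we may assume $V\in\mathrm{SSC}_m$, since small perturbations do not decrease $P_s(V)$.

*Item 1.* Let $g_1,\dots,g_{m-1}$ be the gap sizes. By Corollary 2,
$$2^s\binom ns P_s(V)\le[z^s]\ (1+2z)^m\prod_{k=1}^{m-1}\big(2(1+z)^{g_k}-1\big),\tag{9}$$
where $[z^s]$ extracts the coefficient of $z^s$. The right side does not decrease if we enlarge the $g_k$ until their sum is $d$. Nor does it decrease if two sizes $g\ge g'+2$ are replaced by $g-1$ and $g'+1$, because the product of their factors grows by $2z\big((1+z)^{g-1}-(1+z)^{g'}\big)$. We may thus assume that the $g_k$ sum to $d$ and differ by at most one.

Take disjoint subsets of $(1:n)$ with these sizes, and let $Z_k$ count the support points in the $k$-th subset. Then (9) reads
$$P_s(V)\le\mathbb E\prod_k\min\{1,2^{1-Z_k}\}.$$
Multivariate hypergeometric counts are negatively associated [21]. Hence the expectation of a product of non-negative non-increasing functions of the individual counts is at most the product of the expectations. This gives
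$$P_s(V)\le\exp\Big(-\frac12\sum_k\mathbb P(Z_k\ge2)\Big).$$

We have $\mathbf 1_{Z\ge2}\ge\binom Z2-2\binom Z3$ and $\frac{(g_k-2)(s-2)}{n-2}\le\frac{s-2}{m-1}\le\frac sm$. Therefore,
$$\mathbb P(Z_k\ge2)\ge\binom{g_k}2\frac{s(s-1)}{n(n-1)}\Big(1-\frac{2(g_k-2)(s-2)}{3(n-2)}\Big)\ge\binom{g_k}2\frac{s(s-1)}{n^2}\Big(1-\frac{2s}{3m}\Big).$$
By convexity, $\sum_k\binom{g_k}2\ge d(d-m)/(2m)$, which proves item 1.

*Item 2.* Item 1 gives the upper bound. For the lower bound, fix $m_0\ge4$. Form a block-diagonal matrix from $\lfloor m/m_0\rfloor$ matrices of Lemma 3 with $m_0$ rows each, and an identity block for the remaining rows. Every non-zero maximal minor is a product of maximal minors of the blocks, so this matrix lies in $\mathcal S_{m,n}$. Choose the cluster sizes to differ by at most one. The largest size $c$ then satisfies
$$\frac cn\sim\frac{m_0}{(m_0-2)m}.$$

Problem (BP) decouples over the blocks. It therefore succeeds if no block contains three support points and no cluster contains opposite signs. The first condition fails with probability $O(s^3/m^2)\to0$. Drawing the signed support points one at a time shows that the second holds with probability at least
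$$\prod_{k=1}^{s-1}\Big(1-\frac{kc}{2(n-s)}\Big)\longrightarrow\exp\Big(-\frac{x^2m_0}{4(m_0-2)}\Big).$$
Letting $m_0\to\infty$ proves item 2.

*Item 3.* With balanced clusters, a random pair lies in one cluster with probability at most $1/(m-2)$. Lemma 3 then gives $P_2(m,n)\ge1-\frac1{2(m-2)}$.

For the converse, join two indices if all four sign patterns on them are recovered. We claim that this graph contains no complete $(m-1)$-partite subgraph with parts of size $3m+2$.

Suppose that it does. Delete all other columns and take a Chebyshev vector of the resulting matrix. Every remaining $e_i$ is recovered, so by Corollary 2 all free indices lie in the $m-1$ gaps. Two indices in one gap are not joined, so each gap lies within one part. Each of the $m-1$ parts contains free indices. Consequently, *the free indices of each part form exactly one gap*.

In particular, the first part contains $2m+2$ consecutive indices. Use the cyclic shift of Lemma 1 to move $m+1$ of them to the beginning and the other $m+1$ to the end. Signed column permutations preserve the graph, so the italicized statement also holds for a Chebyshev vector of the shifted matrix. This vector has a free index in each of the two groups. These two indices lie in one gap, which then contains all the other parts. This contradiction proves the claim.

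The Erdős–Stone theorem [22] states that a graph on $n$ vertices without a fixed complete $(m-1)$-partite subgraph has at most $\big(1-\frac1{m-2}+o(1)\big)\binom n2$ edges. A vector and its negative fail together, so each non-edge loses at least two of its four sign patterns. Hence
$$P_2(m,n)\le1-\frac1{2(m-2)}+o(1).\qquad∎$$
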